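# THE SMALLEST WELL-CONDITIONED SUBGRIDS FOR GAUSS-WEIGHTED LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Narayan and Xiu compute least-squares polynomial approximations on random nodes of a tensor Gauss grid, each node keeping its Gauss weight. We ask how many nodes this weighting needs for a bounded condition number when the nodes are chosen in the best possible way. Let $d$ be the number of variables and $N$ the dimension of the polynomial space. We prove matching lower and upper bounds in three regimes. If the degree is fixed and the Gauss weights are not all equal, total degree and hyperbolic cross spaces need $\exp(\Theta(\sqrt d))$ nodes, which is superpolynomial in $N$. For the Chebyshev measure with total degree proportional to $d$, we find the exact exponential rate, and it exceeds that of $N$. For the Gaussian measure with $d$ fixed and large degree, the order is $N(\log N)^{d-1}$ for hyperbolic crosses and $2^d d^{-1/2}N$ for total degree spaces. It follows that for no univariate measure does a log-linear number of Gauss-weighted nodes suffice uniformly in the degree and the dimension.

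**Key words.** Least squares, Gauss quadrature, subsampling, condition number, lower bounds

## 1. Introduction

Discrete least squares is a standard way to build polynomial chaos expansions from point values. Its stability is usually measured by the condition number of the design matrix. For independent random points, the sample size that guarantees stability is governed by the Christoffel function [3, 5]. Sampling from an adapted density, with adapted weights, brings it down to $O(N\log N)$ [6].

Zhou, Narayan and Xiu [20] proposed a simpler design. They draw nodes uniformly from a tensor Gauss grid and keep the Gauss weights. Related designs for sparse recovery appear in [8, 19]. The stability conditions in [20] have the form $M/\log M\gtrsim CN$, where the stated factors $C$ grow exponentially with $d$. Their experiments suggest that this dependence on $d$ is pessimistic. Later work replaced random selection by pivoted QR and other optimization procedures, and reported small condition numbers in moderate dimensions [16, 17].

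General subsampling theory gives upper bounds for the best selection. If the rows may be reweighted, $O(N)$ of them always suffice [2]; see [4] for the resulting approximation methods. Without reweighting, the theorem of Marcus, Spielman and Srivastava [11] removes the logarithm but leaves a factor given by the largest row norm [10, 14]. One-sided estimates without that factor are proved in [1]. To our knowledge, no lower bound beyond $M\ge N$ has been published for arbitrary subsets of tensor Gauss grids.

In this paper we determine how far any selection rule can improve on [20]. Let $M_\kappa$ be the least number of Gauss-weighted nodes that give condition number at most a fixed $\kappa>1$.

- **Unequal Gauss weights.** For total degree and hyperbolic cross spaces of fixed degree, $\log M_\kappa\asymp\sqrt d$. For total degree we also find the order of the best condition number for every budget $M\ge C_0N$ (Theorem 3.4). The obstruction is that, on the grid, the logarithm of the weight is itself a polynomial in the approximation space.
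- **Chebyshev measure.** Here the weights are equal. For total degree $n\sim\theta d$ we determine $\lim d^{-1}\log M_\kappa$ (Theorem 3.5). When $n=d$ is large, $M_\kappa\ge N^{1.11}$. This lower bound holds for unweighted least squares at arbitrary points of the cube.
- **Gaussian measure.** For fixed $d$ we find the order of $M_\kappa$ for every lower set that involves all variables (Theorem 3.8). For total degree spaces of large degree we also find the sharp dependence on $d$ (Theorem 3.9).

These results concern conditioning with the Gauss weights retained. They are not lower bounds for the approximation error or for reweighted methods.

## 2. Problem setup

### 2.1. Polynomial spaces and Gauss grids

Let $\rho$ be a probability measure on $\mathbb R$ with infinite support and finite moments. Let $\varphi_k$ be its orthonormal polynomials, and put $K_m=\sum_{k=0}^m\varphi_k^2$. For $n\ge1$, the Gauss rule has the zeros $z$ of $\varphi_{n+1}$ as nodes and $w(z)=1/K_n(z)$ as weights. We write $\Theta$ for the tensor grid of $(n+1)^d$ points $x=(x^1,\dots,x^d)$, and $w(x)=\prod_i w(x^i)$.

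Let $\Lambda\subset\{0,\dots,n\}^d$ be a lower (downward closed) set with $N$ elements. The space $\mathbb P_\Lambda$ is spanned by $\psi_\alpha(x)=\prod_i\varphi_{\alpha_i}(x^i)$, $\alpha\in\Lambda$. The main examples are
$$\Lambda_n^{TD}=\{\alpha:|\alpha|_1\le n\},\qquad \Lambda_n^{HC}=\Big\{\alpha:\prod_i(\alpha_i+1)\le n+1\Big\}.$$
We write $\|\cdot\|$ for the norm of $L^2(\rho^{\otimes d})$. By exactness of the Gauss rule, $\|p\|^2=\sum_\Theta wp^2$ for $p\in\mathbb P_\Lambda$.

### 2.2. Weighted least squares on a subgrid

A subgrid $X\subset\Theta$ has design matrix $(\sqrt{w(x)}\,\psi_\alpha(x))_{x\in X,\,\alpha\in\Lambda}$. Let $\lambda_-(X)$ and $\lambda_+(X)$ be the minimum and maximum of $\sum_Xwp^2$ over $p\in\mathbb P_\Lambda$ with $\|p\|=1$. Define
$$\operatorname{cond}X=\sqrt{\lambda_+(X)/\lambda_-(X)},\qquad M_\kappa=\min\{\#X:\operatorname{cond}X\le\kappa\}.$$
The stability estimate [20, (3.11)] implies $\operatorname{cond}X\le\sqrt3$. All our lower bounds remain valid if nodes are repeated and counted with multiplicity. All our constructions use distinct nodes.

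Put $k_\Lambda(x)=\sum_{\alpha\in\Lambda}\psi_\alpha(x)^2=\max_{\|p\|=1}p(x)^2$. Then
$$w(x)k_\Lambda(x)\le\lambda_+(X),\qquad x\in X. \tag{2.1}$$

We also use a comparison principle. If nonnegative sequences satisfy $\sum_{k\le m}a^i_k\le\sum_{k\le m}b^i_k$ for all $i\le d$ and $m\le n$, then
$$\sum_{\alpha\in\Lambda}\prod_ia^i_{\alpha_i}\le\sum_{\alpha\in\Lambda}\prod_ib^i_{\alpha_i}. \tag{2.2}$$
To see this, replace one factor at a time. The fibres of a lower set are initial intervals.

## 3. Optimal subgrids

### 3.1. Thinning a set of Gauss points

Our constructions rest on the following result.

**Theorem 3.1** ([11, Corollary 1.5]). *If finitely many vectors satisfy $\sum_iv_iv_i^\top=I$ and $|v_i|^2\le\delta$, they can be split into two sets, on each of which $\|\sum v_iv_i^\top-\frac12I\|\le\sqrt{2\delta}+\delta$.*

The next lemma is a version of the iterated halving of [14].

**Lemma 3.2.** *For $0<\epsilon<1$ there is a constant $C_\epsilon$ with the following property. Suppose that $Y\subset\Theta$ and that $w(x)p(x)^2\le\delta\sum_Ywp^2$ for all $x\in Y$ and $p\in\mathbb P_\Lambda$. If $\min(1,C_\epsilon\delta)\le t\le1$, then some $X\subset Y$ with $\#X\le t\,\#Y$ satisfies*
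$$\Big|\sum_Xwp^2-t\sum_Ywp^2\Big|\le\epsilon t\sum_Ywp^2,\qquad p\in\mathbb P_\Lambda .$$

*Proof.* If $t=1$, take $X=Y$. Otherwise $t\ge C_\epsilon\delta$. An orthonormal basis of the restrictions to $Y$ gives weighted rows $v_x$ with $\sum_Yv_xv_x^\top=I$ and $|v_x|^2\le\delta$.

Choose $r$ with $\epsilon t/4<2^{-r}\le\epsilon t/2$, and split every part in two, $r$ times. Suppose a part at level $s$ has sum $A\ge2^{-s-1}I$. Theorem 3.1, applied to $A^{-1/2}v_x$, gives two parts whose sums lie between $(1\pm C\sqrt{2^s\delta})A/2$. The relative errors add up to $O(\sqrt{2^r\delta})$. If $C_\epsilon$ is large, the induction therefore continues and gives $2^r$ parts with sums between $(1\pm\epsilon/2)2^{-r}I$. Let $X$ be the union of the $\lfloor t2^r\rfloor$ smallest parts. $\square$

Since $\lambda_+(Y)\le1$, the choice $(1+\epsilon)/(1-\epsilon)=\kappa$ shows that
$$\lambda_-(Y)\ge1/\kappa\quad\Longrightarrow\quad M_\kappa\le C_\kappa\,\#Y\,\max_Y\,wk_\Lambda , \tag{3.1}$$
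where $C_\kappa$ depends only on $\kappa>1$.

For example, Jacobi measures with parameters at least $-1/2$ satisfy $wK_m\le C(m+1)/(n+1)$ at the nodes [8, 13]. Then (2.2) and (3.1) with $Y=\Theta$ give $M_\kappa\le C_\kappa C^dN$. For these measures the remaining question is the dependence on $d$.

### 3.2. Measures with unequal Gauss weights

Let $\ell$ be the polynomial of degree at most $n$ that interpolates $\log w$ at the univariate nodes. Let $\sigma^2$ be its variance under $\rho$, or equivalently under the Gauss rule. Thus $\sigma>0$ exactly when the weights are not all equal. Put $L(x)=\sum_i\ell(x^i)$. Then
$$L=\log w\ \text{ on }\Theta,\qquad \|L-c\|^2\ge\sigma^2d\quad\text{for every }c\in\mathbb R. \tag{3.2}$$
We say that $\Lambda$ *contains the axes* if $ne_i\in\Lambda$ for all $i$. In that case $L\in\mathbb P_\Lambda$. Both $\Lambda_n^{TD}$ and $\Lambda_n^{HC}$ contain the axes.

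**Proposition 3.3.** *If $\Lambda$ contains the axes, then every subgrid with at most $M$ nodes satisfies*
$$\operatorname{cond}X\ge\frac{2\sigma\sqrt d}{\log M+3}.$$

*Proof.* Define a probability measure on $X$ by $\bar w(x)=w(x)/\sum_Xw$, and put $S=\max\{0,-\log(M\bar w)\}$. There are at most $M$ atoms, so
$$\bar w\{S>s\}\le e^{-s},\qquad s\geq 0. \tag{3.3}$$
Moreover, $|\log\bar w+\frac12\log M|\le\frac12\log M+S$. On $X$ the left side equals $|L-c|$ for a constant $c$. Hence
$$\sum_X\bar w\,(L-c)^2\le\big(\tfrac12\log M+\sqrt2\big)^2.$$
Now use (3.2) and compare the Rayleigh quotients of $L-c$ and $1$. $\square$

The underlying bound on the variance of $\log\bar w$ is known in information theory [15]. The next theorem shows that the proposition gives the correct growth of $\log M_\kappa$.

**Theorem 3.4.** *Fix $\rho$ and $n$ with $\sigma>0$. Put $\nu=\deg\ell$ and $j=\lfloor n/\nu\rfloor$.*

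*(a) Let $\Lambda=\Lambda_n^{TD}$. For all $d\ge d_0$ and $M\ge C_0N$,*
$$\min_{\#X\le M}\operatorname{cond}X\asymp\Big(1+\frac{\sqrt d}{\log(M/N)}\Big)^{j}.$$
*Here $d_0$, $C_0$ and the implied constants depend only on $\rho$ and $n$.*

*(b) Fix $\kappa>1$, and let $\Lambda\subset\Lambda_n^{TD}$ contain the axes. Then $\log M_\kappa\asymp\sqrt d$ as $d\to\infty$.*

*(c) If in (b) the measure is symmetric about $0$ and $n\in\{2,3\}$, then $\log M_\kappa=(2\sigma/\kappa+o(1))\sqrt d$.*

*Proof.* Put $\xi_k(x)=d^{-1/2}\sum_i\varphi_k(x^i)$ for $1\le k\le n$. These polynomials are orthonormal. For $x\in\Theta$ and each univariate node $z$, discrete orthogonality gives
$$\#\{i:x^i=z\}=d\,w(z)\Big(1+d^{-1/2}\sum_{k=1}^n\xi_k(x)\varphi_k(z)\Big). \tag{3.4}$$
We also have $L=\text{const}+\sigma\sqrt d\,T(\xi)$, where $T(y)=\sum_{k\le\nu}c_ky_k$ with $\sum c_k^2=1$ and $c_\nu\ne0$.

*Step 1: lower bounds.* The lower bounds in (b) and (c) follow from Proposition 3.3. For (a), keep the notation of its proof and put $A=\lambda_+(X)/\sum_Xw\ge1$.

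Fix a node $z_*$ with $\varphi_1(z_*)\ne0$. Suppose that $|\xi(x)|\le c\sqrt d$, with $c$ small. By (3.4), at least $d\,w(z_*)/2$ coordinates of $x$ equal $z_*$. Products of $n$ linear factors in distinct such coordinates give $k_\Lambda(x)\gtrsim d^n\gtrsim N$. Hence $N\bar w(x)\le CA$ by (2.1).

Since $\sum_X\bar w|\xi|^2\le nA$, the other nodes have total $\bar w$-mass at most $CA/d$. On them we use $N\bar w\le N$. Finally, $-\log(N\bar w)\le\log(M/N)+S$ everywhere. Together with (3.3), these facts give
$$\sum_X\bar w\,\log^{2j}(N\bar w)\lesssim\log^{2j}(CA)+\frac{A\log^{2j}N}{d}+\log^{2j}\frac MN\lesssim A\log^{2j}\frac MN .$$
On $X$ we have $\log^j(N\bar w)=(L-c')^j$ for a constant $c'$. This polynomial has degree $j\nu\le n$. Its squared norm is at least $(\sigma^2d)^j$, by Jensen's inequality. Thus $(\operatorname{cond}X)^2\gtrsim d^j/\log^{2j}(M/N)$. Since also $\operatorname{cond}X\ge1$, the lower bound follows.

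*Step 2: symmetrization.* For the upper bounds it suffices to take $\Lambda=\Lambda_n^{TD}$, because passing to a subspace cannot increase the condition number. We use symmetrization in the manner of [12].

Let $\Xi_d=\xi(\Theta)$. By (3.4), each set $\Theta_y=\{x\in\Theta:\xi(x)=y\}$, $y\in\Xi_d$, is one orbit of the coordinate permutations. On it $w$ has a constant value $w_y$. For large $d$, rounding the counts in (3.4) shows that every point of a fixed bounded set lies within $O(d^{-1/2})$ of $\Xi_d$. For bounded $y\in\Xi_d$, the multinomial coefficient $\#\Theta_y$ is at least $e^{cd}$.

Let $\mathcal F$ be the finite-dimensional space spanned by the monomials $y^\beta$ with $\sum_kk\beta_k\le2n$. For $p\in\mathbb P_\Lambda$, the average of $p^2$ over all permutations is a symmetric polynomial of degree at most $2n$. Express it in power sums. On $\Theta$, the $k$th power sum is an affine function of $\xi_1,\dots,\xi_{\min(k,n)}$. Hence there is $F_p\in\mathcal F$ such that
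$$F_p(y)=\frac1{\#\Theta_y}\sum_{\Theta_y}p^2\quad(y\in\Xi_d),\qquad \|p\|^2=\sum_\Theta w\,F_p(\xi).$$

Under $w$, the moments of $\xi$ converge to those of a standard Gaussian vector $Z\in\mathbb R^n$. This has the following consequence.

$(*)$ *If $\|p_d\|=1$ and $d\to\infty$, then $F_{p_d}$ stays bounded in $\mathcal F$. Every limit point $F$ is nonnegative on $\mathbb R^n$ and satisfies $\mathbb EF(Z)=1$.*

Indeed, nonnegativity on $\Xi_d$ passes to the limit. If the sequence were unbounded, normalizing it would give a nonzero nonnegative polynomial with Gaussian mean zero, which is impossible.

*Step 3: from orbits to subgrids.* Fix $\epsilon\in(0,1)$ and masses $m_1,\dots,m_J>0$. Let $y^{(1)},\dots,y^{(J)}\in\Xi_d$ be distinct points of a fixed bounded set. Let $\Delta=O(\sqrt d)$ be the largest difference between their values of $\log w_y$. We claim that for large $d$ there are a subgrid $X$ and a number $B>0$ such that
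$$\#X\le CNe^\Delta,\qquad \Big|\frac1B\sum_Xwp^2-\sum_am_aF_p(y^{(a)})\Big|\le\epsilon\sum_am_aF_p(y^{(a)}) \tag{3.5}$$
for all $p\in\mathbb P_\Lambda$. The constant $C$ depends only on $\epsilon$ and the masses.

The permutations act transitively on each orbit and preserve $\mathbb P_\Lambda$. So the reproducing kernel of the restricted space has a constant diagonal, and Lemma 3.2 applies to $\Theta_y$ with $\delta=N/\#\Theta_y$. Put $M_a=Bm_a/w_{y^{(a)}}$, with $B$ chosen so that $\min_aM_a=C_\epsilon N$. Then $M_a\le CNe^\Delta\le\#\Theta_{y^{(a)}}$. Apply the lemma on each orbit with $t=M_a/\#\Theta_{y^{(a)}}$, and take the union. This proves (3.5).

*Step 4: upper bounds in (b) and (c).* For (b), take a tensor Gauss–Hermite rule on $\mathbb R^n$ that is exact on $\mathcal F$. Use its weights as the $m_a$, and move its nodes to nearest points of $\Xi_d$. By $(*)$, $\sum_am_aF_p(y^{(a)})\to1$ uniformly over $\|p\|=1$. Then (3.5), with $\epsilon$ small, gives $\log M_\kappa=O(\sqrt d)$.

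In (c) the polynomial $\ell$ is even, so $T(y)=\pm y_2$. Modify the rule by giving $y_2$ the two values $\pm s$ with equal masses, where $1/\kappa<s<1$. Let $F$ be a limit point as in $(*)$. Its Gaussian average over the other variables is a nonnegative polynomial in $y_2$ of degree at most $3$. It therefore equals $b_0+b_1y_2+b_2y_2^2$ with $b_0,b_2\ge0$ and $b_0+b_2=1$. The modified rule returns $b_0+b_2s^2\in[s^2,1]$. For small $\epsilon$ and large $d$, (3.5) gives $\operatorname{cond}X\le\kappa$ with $\Delta=2s\sigma\sqrt d+O(1)$. Now let $s\downarrow1/\kappa$.

*Step 5: upper bound in (a).* Use the coordinates $(T,y')$, where $y'=(y_k)_{k\ne\nu}$. Elements of $\mathcal F$ have degree at most $\lfloor2n/\nu\rfloor\le2j+1$ in $T$. A nonzero polynomial of the form $T^{2j+1}h(y')$ changes sign. So by $(*)$, if $\|p\|=1$ and $d$ is large, the part of $F_p$ of degree at most $2j$ in $T$ has coefficient norm at least $c>0$. Put
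$$\tau=\min\Big\{1,\frac{\log(M/N)}{2\sigma\sqrt d}\Big\}.$$
Then the polynomial $(s,y')\mapsto F_p(\tau s,y')$ has coefficient norm between $c\tau^{2j}$ and $C$.

On polynomials of degree at most $2n$, the sum of absolute values over the grid $\{0,\frac1{2n},\dots,1\}^n$ is a norm. It remains uniformly equivalent to the coefficient norm under small perturbations of the grid. In the coordinates $(s,y')$, each grid point lies within $C/(\tau\sqrt d)$ of $\Xi_d$. This distance is small when $C_0$ and $d_0$ are large. We thus obtain distinct points $y^{(a)}\in\Xi_d$ with
$$c\tau^{2j}\le\sum_aF_p(y^{(a)})\le C\quad(\|p\|=1),\qquad \Delta\le\tfrac12\log(M/N)+C.$$
Now (3.5) gives $\operatorname{cond}X\lesssim\tau^{-j}$ and $\#X\le C\sqrt{MN}\le M$. $\square$

### 3.3. Chebyshev measure

Let $\rho$ be the Chebyshev measure on $[-1,1]$. Then $\varphi_k(\cos t)=\sqrt2\cos kt$ for $k\ge1$, and all weights are equal. For $0<q<1$ put
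$$R_q(\cos t)=\sum_{k\ge0}q^k\varphi_k(\cos t)^2=\frac{1+q}{2(1-q)}\Big(1+\frac{(1-q)^2}{|1-qe^{2it}|^2}\Big). \tag{3.6}$$
For a univariate polynomial $u$, let $\mathcal D(u)=\sum_kk\langle u,\varphi_k\rangle^2$. Let $\mathcal S_\theta$ be the convex set of probability measures $\mu=\sum_au_a^2\,\rho$, where the sum is finite and $\sum_a\mathcal D(u_a)\le\theta$. Define
$$\Phi(\mu,q)=\int\log R_q\,d\mu-\theta\log q,\qquad E(\theta)=\sup_{\mu\in\mathcal S_\theta}\ \min_{0<q<1}\Phi(\mu,q).$$

**Theorem 3.5.** *Fix $\kappa>1$ and $\theta>0$. Let $\Lambda=\Lambda_n^{TD}$ with $d\to\infty$ and $n/d\to\theta$. For the Chebyshev measure,*
$$\lim\frac{\log M_\kappa}d=E(\theta)>(1+\theta)\log(1+\theta)-\theta\log\theta=\lim\frac{\log N}d .$$
*The lower bound on the number of points holds for arbitrary equally weighted points of $[-1,1]^d$.*

*Proof.* The function $\Phi$ is affine in $\mu$ and strictly convex in $\log q$. We have $\max\{1,\frac1{2(1-q)}\}\le R_q\le\frac2{1-q}$. Hence the minimizing $q$ lies in a compact interval that is the same for all probability measures $\mu$ on $[-1,1]$. It follows that $\min_q\Phi(\mu,q)$ is weakly continuous in $\mu$. By the minimax theorem, $E(\theta)=\min_q\sup_{\mu\in\mathcal S_\theta}\Phi(\mu,q)$. We write $\mu_x=d^{-1}\sum_i\delta_{x^i}$.

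*Step 1: the size of $k_\Lambda$.* Suppose that $\mu_x\to\mu$ weakly along a sequence of points $x\in[-1,1]^d$. We claim that
$$\liminf d^{-1}\log k_\Lambda(x)\ge\min_q\Phi(\mu,q). \tag{3.7}$$
This is Cramér's tilting argument. The function $m(q)=q\,\partial_q\int\log R_q\,d\mu$ is strictly increasing, and it equals $\theta$ at the minimizer $q_*$.

Fix $q<q_*$. Let $\alpha_i$ be independent random integers with $\Pr(\alpha_i=k)=q^k\varphi_k(x^i)^2/R_q(x^i)$. Their variances are bounded, so $|\alpha|_1/d\to m(q)<\theta$ in probability. Therefore
$$k_\Lambda(x)=\prod_iR_q(x^i)\cdot\mathbb E\big[q^{-|\alpha|_1};\,|\alpha|_1\le n\big]\ge\exp\Big(d\Big[\int\log R_q\,d\mu-m(q)\log q-o(1)\Big]\Big).$$
Letting $q\uparrow q_*$ proves (3.7).

*Step 2: lower bound.* Take $\mu=\sum_au_a^2\rho\in\mathcal S_\theta$ with $\sum_a\mathcal D(u_a)<\theta$. Such measures are dense in $\mathcal S_\theta$, as one sees by mixing with $\rho$. Let $P(x)=\prod_iv_i(x^i)$, where $v_i=u_a/\|u_a\|$ for $\|u_a\|^2d+O(1)$ indices $i$.

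Fix an integer $h$, and let $p$ be the orthogonal projection of $P$ onto total degree $n-h$. The squared coefficients of $P$ form a product law on multi-indices. So the law of large numbers gives $\|P-p\|\to0$.

For $1\le k\le h$ put $G_k(x)=\int z^k\,d(\mu_x-\mu)(z)$. The law of large numbers under the product measure $P^2\rho^{\otimes d}$ gives $\|G_kP\|\to0$. Since $|G_k|\le2$, also $\|G_kp\|\to0$.

Both $p$ and $G_kp$ belong to $\mathbb P_\Lambda$. If $\operatorname{cond}X\le\kappa$, it follows that
$$\sum_X\Big(\sum_{k\le h}G_k^2\Big)p^2=o(1)\sum_Xp^2.$$
So some $x\in X$ has $\sum_{k\le h}G_k(x)^2=o(1)$. A diagonal argument in $h$ gives points $x\in X$ with $\mu_x\to\mu$. Comparing (2.1) with the Rayleigh quotient of $1$ gives $k_\Lambda(x)\le\kappa^2\#X$. Now (3.7) proves the lower bound.

*Step 3: upper bound.* Let $q$ attain the minimum in the min–max formula, and put $\gamma(t)=\sup_{\mu\in\mathcal S_t}\int\log R_q\,d\mu$. This function is concave, and hence continuous for $t>0$. Write $\gamma=\gamma(\theta)$, so that $E(\theta)=\gamma-\theta\log q$.

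Given $\epsilon>0$, choose a polynomial $g$ with $\log R_q\le g\le\log R_q+\epsilon$ on $[-1,1]$. Put
$$G(x)=\int g\,d\mu_x\ge0,\qquad Y=\{x\in\Theta:G(x)\le\gamma+3\epsilon\}.$$
Fix an integer $s$, and let $n'=n+s\deg g$.

Let $f$ have unit norm and total degree at most $n'$. Expanding $f$ in the basis $\psi_\alpha$ shows that the average of the $d$ marginals of $f^2\rho^{\otimes d}$ belongs to $\mathcal S_{n'/d}$. So for large $d$, multiplication by $G$, compressed to total degree $n'$, is a positive operator of norm at most $\gamma+2\epsilon$. For $p\in\mathbb P_\Lambda$, the polynomials $p,Gp,\dots,G^sp$ all have degree at most $n'$. Thus
$$\|G^sp\|\le(\gamma+2\epsilon)^s\|p\|.$$

We transfer this bound to the grid. At the nodes, $\varphi_{n+1}=0$ and $\varphi_{n+1+k}=-\varphi_{n+1-k}$ for $1\le k\le n$. For large $n$, a multi-index of degree at most $n'$ has at most one entry above $n$, and reflecting that entry is injective on such indices. Hence $\sum_\Theta wf^2\le2\|f\|^2$ for every $f$ of total degree at most $n'$. Consequently
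$$\sum_{\Theta\setminus Y}wp^2\le2\Big(\frac{\gamma+2\epsilon}{\gamma+3\epsilon}\Big)^{2s}\|p\|^2 .$$
Choosing $s$ large gives $\lambda_-(Y)\ge1/\kappa$. On $Y$ we have $k_\Lambda(x)\le q^{-n}\prod_iR_q(x^i)\le q^{-n}e^{d(\gamma+3\epsilon)}$. Since $w\,\#Y\le1$, (3.1) yields $\limsup d^{-1}\log M_\kappa\le E(\theta)+3\epsilon$.

*Step 4: strict inequality.* Let $q_0=\theta/(1+\theta)$ and $\mu_0=(1-q_0)R_{q_0}\rho$. Since $(1-q_0)\sum_kkq_0^k=\theta$, the measure $\mu_0$ lies in the closure of $\mathcal S_\theta$, and $q_0$ is its minimizer. Therefore
$$E(\theta)\ge\Phi(\mu_0,q_0)=(1+\theta)\log(1+\theta)-\theta\log\theta+\int\log\frac{d\mu_0}{d\rho}\,d\mu_0 .$$
The last term is positive because $\mu_0\ne\rho$. $\square$

**Remark 3.6.** The upper bound is exponentially smaller than the general equal-weight bound $O(\max k_\Lambda)$ of [10], whose rate is $\min_q\Phi(\delta_1,q)$. Indeed, $R_q<R_q(1)$ on $(-1,1)$. Unit polynomials with $\mathcal D(u)\le2\theta$ form a precompact set in $L^2(\rho)$, and by Markov's inequality they carry at least half the mass of any $\mu\in\mathcal S_\theta$. So $\sup_{\mu\in\mathcal S_\theta}\Phi(\mu,q)<\Phi(\delta_1,q)$ for every $q$.

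### 3.4. Gaussian measure

Let $\rho$ be the standard Gaussian measure, with density $\varrho$. Replacing the Hermite polynomials by Hermite functions, with the corresponding weights, leaves the design matrix unchanged.

We use the following classical facts [13, 18]. The nodes satisfy $z^2\le4n$ and are at least $\pi/\sqrt{n+3/2}$ apart. Moreover,
$$\varrho K_m\le C\sqrt{m+1}\ \text{ on }\mathbb R,\qquad \varrho(z)K_m(z)=\frac{1+o(1)}{2\pi}\sqrt{4m-z^2}\quad(m\to\infty). \tag{3.8}$$
The second formula is uniform for $z^2\le(4-\eta)m$, for each fixed $\eta>0$. Finally, induction in the recurrence $\sqrt{k+1}\,\varphi_{k+1}=z\varphi_k-\sqrt k\,\varphi_{k-1}$ gives
$$|\varphi_{k+1}(z)|\ge\Big(\frac{|z|}{\sqrt{k+1}}-1\Big)|\varphi_k(z)|\qquad\text{if }z^2\ge4(k+1). \tag{3.9}$$

**Lemma 3.7.** *For every node $z$ and $0\le m\le n$,*
$$w(z)K_m(z)\le C\sqrt{(m+1)/n}.$$
*If $z^2\ge32(m+1)$, then $w(z)K_m(z)\le Cn^{-1/2}e^{-z^2/16}$.*

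*Proof.* First suppose that $z^2<32(m+1)$. If $z^2\le n$, the first bound follows from (3.8). If $z^2>n$, it follows from $wK_m\le1$.

Now suppose that $z^2\ge32(m+1)$, and let $m'=\lfloor z^2/16\rfloor\le n$. Then $m'-m\ge z^2/32$, and (3.9) gives $K_m(z)\le2\cdot9^{-z^2/32}K_{m'}(z)$. The case already proved gives $w(z)K_{m'}(z)\le C|z|n^{-1/2}$. This proves the second bound, which implies the first. $\square$

**Theorem 3.8.** *Fix $d$ and $\kappa>1$. For the Gaussian measure, every $n\ge1$, and every lower set $\Lambda\subset\{0,\dots,n\}^d$ containing $e_1,\dots,e_d$,*
$$M_\kappa\asymp v(\Lambda)^2,\qquad v(\Lambda)=\sum_{\alpha\in\Lambda}\prod_i(1+\alpha_i)^{-1/2}.$$
*The implied constants depend only on $d$ and $\kappa$.*

*Proof.* Write $v=v(\Lambda)$, and note that $\sum_{k\le m}(k+1)^{-1/2}\asymp\sqrt{m+1}$.

*Lower bound.* Suppose that $\operatorname{cond}X\le\kappa$. Comparing the polynomials $x^i$ with $1$ gives $\sum_Xw|x|^2\le\kappa^2d\sum_Xw$. Hence
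$$|x|\le\kappa\sqrt d\quad\text{for some }x\in X. \tag{3.10}$$
At this point, (3.8) and $K_m\ge1$ give $w(x^i)K_m(x^i)\gtrsim\sqrt{(m+1)/n}$ for all $i$ and all $m\le n$. By (2.1) and (2.2),
$$\lambda_+(X)\gtrsim n^{-d/2}v. \tag{3.11}$$

Next put $u_0=1$ and $u_k(z)=z\varphi_{k-1}(z)/\sqrt{2k-1}$ for $k\ge1$. Each $u_k$ has degree $k$ and norm one. At every node,
$$w(z)\sum_{k=0}^n(k+1)^{-1/2}u_k(z)^2\le Cn^{-1/2}. \tag{3.12}$$
To check this, apply Lemma 3.7. The term $k=0$ is at most $Cn^{-1/2}$. The terms $1\le k\le z^2/32$ contribute at most $Cn^{-1/2}z^2e^{-z^2/16}$. Among the remaining terms, those with $2^s\le k<2^{s+1}$ contribute at most $Cn^{-1/2}z^22^{-s}$. Summing over $2^{s+1}>z^2/32$ proves (3.12).

The products $\prod_iu_{\alpha_i}(x^i)$, $\alpha\in\Lambda$, are unit vectors of $\mathbb P_\Lambda$. Sum their Rayleigh quotients with the coefficients $\prod_i(1+\alpha_i)^{-1/2}$. By (3.12),
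$$\lambda_-(X)\,v\le C^dn^{-d/2}\#X.$$
Together with (3.11), this gives $\#X\gtrsim v^2$.

*Upper bound.* For $A\ge32$ let
$$Y=\big\{x\in\Theta:(\lfloor(x^i)^2/A\rfloor)_{i\le d}\in\Lambda\big\}.$$
At most $C\sqrt{A(m+1)n}$ univariate nodes satisfy $\lfloor z^2/A\rfloor\le m$. So (2.2) gives $\#Y\le C^d(An)^{d/2}v$. Lemma 3.7 and (2.2) also give $wk_\Lambda\le C^dn^{-d/2}v$ on $\Theta$. By (3.1), it remains to show that $\lambda_-(Y)\ge1/\kappa$ for some $A=A(d,\kappa)$.

Split the orthogonal matrix $U=(\sqrt{w(z)}\varphi_k(z))_{z,k}$ as $U'+U''$, where $U''$ keeps the entries with $z^2\ge A(k+1)$. By Lemma 3.7 and the spacing of the nodes,
$$\|U''\|^2\le Cn^{-1/2}\sum_{z^2\ge A}e^{-z^2/16}\le Ce^{-A/32}.$$
If $x\notin Y$ and $\alpha\in\Lambda$, then $(x^i)^2\ge A(\alpha_i+1)$ for some $i$, because $\Lambda$ is a lower set. So the $(x,\alpha)$ entry of $(U')^{\otimes d}$ vanishes. The corresponding block of $U^{\otimes d}$ therefore has norm at most $(1+\|U''\|)^d-1$. This tends to zero as $A\to\infty$, uniformly in $n$ and $\Lambda$. $\square$

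For total degree spaces, the dependence on $d$ can be made sharp. The lower bound below is a phase-space count in the spirit of Landau [9].

**Theorem 3.9.** *Let $\rho$ be Gaussian and $\Lambda=\Lambda_n^{TD}$. For each $\kappa>1$ there are $c_\kappa,C_\kappa>0$ such that, for all $d$ and all $n\ge n_0(d,\kappa)$,*
$$c_\kappa\frac{2^d}{\sqrt d}\,N\le M_\kappa\le C_\kappa\frac{2^d}{\sqrt d}\,N .$$

*Proof.* Fix $d$ and let $n\to\infty$. Let $V_d$ be the volume of the unit ball. We have $N\sim n^d/d!$ and $d!\,V_d^2\pi^{-d}=d!/\Gamma(d/2+1)^2\asymp2^d/\sqrt d$. So we must show that $M_\kappa\asymp V_d^2(n/\pi)^d$, with constants depending only on $\kappa$.

Fix $\eta>0$. Applying (3.9) for $k+1\le m+\eta n$ gives, at every node,
$$w(z)K_m(z)\le C_\eta e^{-c_\eta n}\qquad\text{if }z^2\ge4(m+2\eta n). \tag{3.13}$$
For the other nodes put $m_1=m+\lceil3\eta n\rceil$. If $m_1\le n$, then (3.8) gives
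$$wK_m\le wK_{m_1}=(1+o(1))\sqrt{\frac{4m_1-z^2}{4n-z^2}}\le(1+o(1))\sqrt{m_1/n}.$$
If $m_1>n$, the bound $wK_m\le\sqrt{m_1/n}$ is trivial. Since $\eta$ is arbitrary, $wK_m\le\sqrt{m/n}+o(1)$ uniformly in $m$ and $z$. For bounded $z$, (3.8) shows that equality holds up to $o(1)$.

The function $\sqrt t$ is the distribution function of the square of a uniform variable on $[0,1]$. So (2.2) gives
$$\max_\Theta wk_\Lambda\le2^{-d}V_d+o(1),\qquad w(x)k_\Lambda(x)=2^{-d}V_d+o(1)\ \text{ for bounded }x. \tag{3.14}$$
From now on let $\eta=1/(4d^2)$.

*Upper bound.* Let $Y=\{x\in\Theta:|x|^2\le4n(1+2\eta d)\}$. By (3.13), every entry of the design matrix in a row outside $Y$ is exponentially small in $n$. There are polynomially many entries, so $\lambda_-(Y)\to1$. The spacing of the nodes gives $\#Y\le CV_d(2n/\pi)^d$ for large $n$, with $C$ absolute. Now use (3.1) and (3.14).

*Lower bound.* If $\operatorname{cond}X\le\kappa$, then (2.1), (3.10) and (3.14) give $\lambda_-(X)\ge(1-o(1))\kappa^{-2}2^{-d}V_d$.

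For $|y|\le\sqrt n$, consider the function $z\mapsto e^{yz/2-y^2/4}$. Its square times $\varrho(z)$ equals $\varrho(z-y)$. Its squared Hermite coefficients are the Poisson probabilities with mean $y^2/4$. Let $f_y$ be its Hermite series truncated at degree $y^2/4+\eta n\le n/2$. Then $\|f_y\|\to1$. By the Poisson tail bound and (3.8), the truncation error times $\sqrt\varrho$ is exponentially small in $n$, uniformly in $y$ and $z$.

Use (3.8) for $z^2\le3n$, and use (3.13) with $m=\lfloor n/2\rfloor$ for $z^2>3n$. Treating $|z-y|\le n^{1/4}$ and $|z-y|>n^{1/4}$ separately, we get, at every node,
$$w(z)f_y(z)^2\le(1+o(1))\frac{\pi\,\varrho(z-y)}{\sqrt{n-y^2/4}}+O(e^{-\sqrt n/2}).$$

Let $\Omega=\{y\in\mathbb R^d:|y|^2\le4n(1-\eta d),\ |y|_\infty\le\sqrt n\}$. The fraction of the unit ball on which all coordinates are at most $1/2$ in modulus is positive for every $d$ and tends to $1$. So $|\Omega|\ge cV_d(2\sqrt n)^d$, with $c$ absolute. For $y\in\Omega$, the product $\prod_if_{y_i}(x^i)$ lies in $\mathbb P_\Lambda$, and $\prod_i(1-y_i^2/4n)^{-1/2}\le e$. Integrating its Rayleigh quotient over $\Omega$ gives
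$$(1-o(1))\,\lambda_-(X)\,|\Omega|\le(e+o(1))\,(\pi/\sqrt n)^d\,\#X .$$
Hence $\#X\ge c\,\kappa^{-2}V_d^2(n/\pi)^d$. $\square$

## 4. Examples

### 4.1. Legendre and Hermite polynomials of fixed degree

Equal weights would force the mean square of the nodes to equal the second moment of $\rho$. For the uniform measure these two numbers are $n/(2n+1)$ and $1/3$. For the Gaussian measure they are $n$ and $1$. So Theorem 3.4 applies to both measures for every $n\ge2$.

For $n=2$ the weights are $(\frac5{18},\frac49,\frac5{18})$ and $(\frac16,\frac23,\frac16)$. They give $\sigma=\frac{2\sqrt5}9\log\frac85$ and $\sigma=\frac{\sqrt2}3\log4$. Hence $d^{-1/2}\log M_{\sqrt3}$ tends to $0.269\ldots$ and $0.754\ldots$ respectively, while $N\sim d^2/2$ for total degree. These constants are small, so the theorem is consistent with the good behaviour observed in moderate dimensions [17, 20].

### 4.2. Chebyshev polynomials of total degree $d$

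Let $\theta=1$ and $\mu=\frac12(1+\varphi_2)^2\rho\in\mathcal S_1$. Its density with respect to $\rho$ is $1+\sqrt2\cos2t+\frac12\cos4t$. Define $r\in(0,1)$ by $r+r^{-1}=2(q+q^{-1}-1)$. Factoring (3.6) gives
$$R_q(\cos t)=\frac{q(1+q)}{2r(1-q)}\Big|\frac{1-re^{2it}}{1-qe^{2it}}\Big|^2 ,$$
and therefore
$$\Phi(\mu,q)=\log\frac{1+q}{2r(1-q)}+\sqrt2\,(q-r)+\frac{q^2-r^2}4 .$$
At $q=0.45,\ 0.5,\ 0.55$ this equals $1.5690,\ 1.5608,\ 1.5693$, each to within $10^{-4}$. Convexity in $\log q$ then gives $E(1)>1.55$. Since $N\le4^d$ and $1.55/\log4>1.11$, we have $M_\kappa\ge N^{1.11}$ for all large $d$.

### 4.3. Hermite hyperbolic crosses

For $\Lambda_n^{HC}$ with $d$ fixed, the standard divisor sums give $N\asymp n(\log n)^{d-1}$ and $v(\Lambda)\asymp\sqrt n(\log n)^{d-1}$. Theorem 3.8 yields
$$M_\kappa\asymp N(\log N)^{d-1}.$$
This is the worst order among the lower sets in that theorem, because a hyperbolic cross collects the largest terms of $v$.

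For $d\ge3$, the log-linear condition [20, (3.29)] therefore cannot ensure stability on these spaces, however the nodes are selected. The discrepancy arises in [20, (3.28)]: the weights quoted there make $C_w$ of order at least $n^{d/2}$.

### 4.4. Dependence on the dimension for an arbitrary measure

**Corollary 4.1.** *Let $\rho$ be any probability measure on $\mathbb R$ with infinite support and finite moments, and let $\kappa>1$. There is a sequence of total degree spaces with $N\to\infty$ and $M_\kappa\ge N^{1.11}$. Unless $\rho$ is an affine image of the Chebyshev measure, there is such a sequence, of fixed degree, on which $M_\kappa$ grows faster than every power of $N$.*

*Proof.* If some Gauss rule of $\rho$ has unequal weights, apply Theorem 3.4(b). Otherwise $\rho$ is an affine image of the Chebyshev measure, by Posse's theorem [7], and Section 4.2 applies.

We recall the argument for Posse's theorem. With equal weights, the first $n+1$ moments determine the $n+1$ nodes through Newton's identities. For $n\ge1$, the nodes then determine the next moment. So the mean and variance determine all moments. The Chebyshev measure with that mean and variance has equal Gauss weights and is determined by its moments. $\square$

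## 5. Conclusion

We have determined how small a well-conditioned subgrid of a tensor Gauss grid can be when the Gauss weights are retained. The results cover fixed degree with unequal weights, the Chebyshev measure with degree proportional to the dimension, and the Gaussian measure in fixed dimension. No selection rule makes the log-linear sample count of [20] uniform in both degree and dimension. Reweighted subgrids of size $O(N)$ always exist [2], so the additional cost is due to keeping the Gauss weights. We have not determined the best condition number for $N\le M<C_0N$, or the growth of $M_\kappa$ for the uniform measure when $n$ and $d$ grow together.
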